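# Finding Small Proofs for Description Logic Entailments: An Exponential Approximation Bound and Its Conditional Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consequence of an ontology can be explained by a proof, preferably a small one. Since minimizing size is NP-hard, proofs are often selected by their tree size instead. We ask how small a proof can be found efficiently if the input has size $N$ and the smallest proof has size $K$. For every polynomial-time deriver and every fixed $\varepsilon>0$, minimizing tree size over short sequences of inferences yields a proof of size $O(2^{\varepsilon K})$ in polynomial time. We show that, already for the Description Logic $\mathcal{EL}$, no computable bound $2^{o(K)}$ can be achieved in polynomial time, unless Clique has a randomized fixed-parameter algorithm. Under the same assumption, there is a sharp threshold. If $K=O(\log N)$, a proof of size $O(N^\varepsilon)$ can be found in polynomial time. If $K$ may exceed $\log N$ by any computable factor tending to infinity, not even size $N^{1-\varepsilon}$ can be guaranteed. Under the randomized Exponential Time Hypothesis, the algorithm's trade-off between time and proof size is optimal up to a polylogarithmic factor in the exponent. The lower bounds hold even if the returned proof may use an arbitrary sound calculus.

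## 1 Introduction

A system that reasons over a Description Logic (DL) ontology can justify each of its conclusions by a proof. Whether this helps a user depends heavily on which proof is shown. One consequence may have a proof with a few dozen steps and another one that runs through most of the ontology. Deciding whether there is a proof of a given size is NP-complete, even for the calculus of the $\mathcal{EL}$ reasoner ELK [3, 17]. Three lines of work bear on what can be done in view of this.

First, one can optimize a different measure. Alrabbaa et al. [4] showed that a Dijkstra-like algorithm minimizes every monotone recursive measure in polynomial time. One such measure is *tree size*, which counts a subproof once for every use. In the experiments of [3], proofs of minimal tree size always had minimal size as well, and the same substitute is used for congruence closure [13]. Second, one can approximate. For Horn resolution, approximating proof length within $2^{\log^{1-o(1)}N}$ is NP-hard [1]. Far larger gaps are known for general resolution [5], but they involve superpolynomially long proofs, which Horn formulas never need. Finally, one can count only the axioms that are used, that is, look for a small *justification*. This generalizes the problem of satisfying a monotone circuit with few true inputs. Under parameterized assumptions, the latter has no approximation ratio that depends only on the optimum [2, 11, 19], nor ratio $N^{o(1)}$ [15]. Polynomial hardness factors follow from a conjecture on planted dense subgraphs [8].

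We study the following question: *if an input of size $N$ has a proof of size $K$, how small a proof can be found efficiently?* The lower bounds just cited leave room for an answer polynomial in $K$. In particular, those for circuits promise few axioms, but not a short derivation from them. This difference matters, because a proof of minimal tree size always has size below $2^K$, whereas no such bound is possible for justifications.

Our results are listed in Table 1. The upper bounds hold for all polynomial-time derivers, and come from running the algorithm of [4] on *macro steps* that bundle several inferences. Our main contribution is that, under standard assumptions, no efficient method does substantially better. The lower bounds concern ELK and role-free $\mathcal{EL}$ ontologies. They apply even to algorithms that only have to return a set of axioms entailing the consequence.

**Table 1.** Guarantees on the size of the returned proof. Here $\varepsilon>0$ is fixed, $\omega$ is any nondecreasing unbounded function, all functions are computable, and $C$ is an absolute constant. (W) is the randomized version of $\mathrm{FPT}\neq\mathrm{W}[1]$, and (E) is the randomized Exponential Time Hypothesis.

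| Achievable [Cor. 5] | Not achievable | Assuming |
|---|---|---|
| $O(2^{\varepsilon K})$ in polynomial time | $2^{o(K)}$ in time $f(K)N^{O(1)}$ [Th. 13] | (W) |
| $O(N^{\varepsilon})$ in polynomial time, for $K=O(\log N)$ | $N^{1-\varepsilon}$ in polynomial time, for $K\le\omega(N)\log N$ [Th. 15] | (W) |
| $\rho^{O(1)}2^{K/\rho}$ in time $N^{O(\rho\log\rho)}$ | $\rho^{O(1)}2^{K/\rho}$ in time $N^{\rho/\log^C\rho}$ [Th. 18] | (E) |

The reductions share one idea. We intersect a constraint system with a random graph that is dense enough to preserve a solution, but has no small dense subgraph. For negative instances, one round of arc consistency then deletes a fixed fraction of *every* set of at most $L$ values. Now consider the claim that some value survives $\Theta(\log L)$ rounds. A solution proves it with a number of steps proportional to $\log L$. Without a solution, more than $L$ axioms are needed.

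Several ingredients have precedents. Layered circuits and expansion are used to amplify gaps in [2, 8, 11], and dispersers in [22]. Lin [18] combines a worst-case instance with a random graph of critical density, and constraint systems with several values per variable are studied in [16]. Three technical proofs are deferred to the appendix.

## 2 Preliminaries

We use the framework of [3, 4]. The upper bounds apply to any logic with a model-based consequence relation $\models$. An input consists of a finite theory $\mathcal T$ and a sentence $\eta$ with $\mathcal T\models\eta$, and $N$ denotes its number of symbols. For the lower bounds, we need only $\mathcal{EL}$ concept inclusions (GCIs) of the forms $A\sqsubseteq B$ and $A_1\sqcap A_2\sqsubseteq B$ over concept names. These are interpreted as inclusions between sets, with $\sqcap$ as intersection, and entailment is decidable in polynomial time. Logarithms are binary, and $[n]=\{1,\dots,n\}$.

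### 2.1 Proofs

We consider finite hypergraphs $(V,E,\ell)$, where $\ell$ labels vertices with sentences and a hyperedge $(S,v)\in E$ has *premises* $S\subseteq V$ and a *conclusion* $v\in V$. A *leaf* has no incoming hyperedge, and a *sink* has no outgoing one.

**Definition 1 (Proof).** A *derivation structure* over $\mathcal T$ is a hypergraph whose leaves have labels in $\mathcal T$ and whose hyperedges $(S,v)$ satisfy $\ell(S)\models\ell(v)$. It is a *proof* of $\eta$ if it is acyclic, no vertex has two incoming hyperedges, and its only sink is labeled by $\eta$.

### 2.2 Derivers

**Definition 2 (Deriver).** A *polynomial-time deriver* $\mathfrak D$ computes in polynomial time, for every input of a supported form, a derivation structure $\mathfrak D(\mathcal T,\eta)$ that has no repeated labels and contains a proof of $\eta$.

The deriver ELK instantiates the rules of [17] with the subconcepts of the input. Two of these rules matter here:

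$$\frac{C\sqsubseteq D\qquad D\sqsubseteq E}{C\sqsubseteq E}\ \ (D\sqsubseteq E\in\mathcal T),\qquad\qquad\frac{C\sqsubseteq D\qquad C\sqsubseteq E}{C\sqsubseteq D\sqcap E}.$$

As Definition 1 requires, the GCI from $\mathcal T$ counts as a premise.

## 3 Measuring Proofs

The *size* of a proof is its number of vertices. Its *tree size* is the size of its unraveling into a tree, and is at least its size. For a vertex $v$ of a derivation structure $\mathcal D$, let $t(v)$ be the least size of a tree-shaped proof of $\ell(v)$ assembled from copies of hyperedges of $\mathcal D$. Thus $t(v)=1$ if $\ell(v)\in\mathcal T$, and $t(v)\le1+\sum_{s\in S}t(s)$ for every hyperedge $(S,v)$.

**Proposition 3 ([3, 4, 14]).** *If $t(v)$ is finite, then a proof of $\ell(v)$ that is contained in $\mathcal D$ and has tree size $t(v)$ can be computed in time polynomial in the size of $\mathcal D$.*

We write $\mathsf{opt}$ for the least size of a proof of $\eta$ contained in $\mathfrak D(\mathcal T,\eta)$. In all lower bounds, $\mathfrak D$ is ELK. We write $\mathsf{just}$ for the least cardinality of a subset of $\mathcal T$ that entails $\eta$. Every proof, in any calculus, has at least $\mathsf{just}$ leaves.

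Our lower bounds state that one cannot distinguish $\mathsf{opt}\le K$ from $\mathsf{just}>s$. This excludes algorithms that return a proof of size at most $s$ whenever $\mathsf{opt}\le K$. Indeed, we could run such an algorithm with a clock, and test whether the leaves of its output are at most $s$ GCIs of $\mathcal T$ that entail $\eta$.

Randomized algorithms may err with probability $1/3$, or equivalently $1/10$. We use two standard hypotheses.

- **(W)** No randomized algorithm decides whether an $n$-vertex graph has a $k$-clique in time $f(k)n^{O(1)}$, for a computable $f$.
- **(E)** For some $\beta>0$, no randomized algorithm decides 3SAT with $n$ variables in time $O(2^{\beta n})$.

## 4 Complexity Results

We start with the upper bound. We then develop the tools that are common to the three lower bounds, and prove these in turn.

### 4.1 The General Case

A sequence of hyperedges $(S_1,v_1),\dots,(S_r,v_r)$ determines the *macro step*

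$$\Big(\bigcup_{i=1}^r\big(S_i\setminus\{v_1,\dots,v_{i-1}\}\big),\ v_r\Big),$$

which is again a sound inference.

> **Algorithm 1.** *Input:* $\mathcal D=\mathfrak D(\mathcal T,\eta)$ and an integer $c\ge1$.
>
> 1. Extend $\mathcal D$ to $\mathcal D^c$ by the macro steps of all sequences of at most $c$ hyperedges. Store one such sequence for each hyperedge of $\mathcal D^c$.
> 2. Compute a proof $\mathcal Q$ of $\eta$ of minimal tree size in $\mathcal D^c$.
> 3. Let $V'$ consist of the vertices of $\mathcal Q$ and all conclusions in the sequences stored for its hyperedges.
> 4. Run forward chaining in the restriction of $\mathcal D$ to $V'$, keeping the first derivation of each vertex. Return the resulting proof of $\eta$.

**Theorem 4.** *For every polynomial-time deriver, Algorithm 1 runs in time $N^{O(c)}$ and returns a proof in $\mathfrak D(\mathcal T,\eta)$ of size at most $c^2(c+1)^{\lceil\mathsf{opt}/c\rceil-1}$.*

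*Proof.* There are at most $c|E|^c$ sequences, so the time bound follows from Proposition 3. Expanding the macro steps of $\mathcal Q$ derives $\eta$ within $V'$, so Step 4 succeeds. Each macro step contributes at most $c-1$ new vertices. Hence $|V'|\le c\cdot t(v_\eta)$, where $v_\eta$ is labeled by $\eta$ and $t$ refers to $\mathcal D^c$.

Take a proof of size $\mathsf{opt}$. As in depth reduction for circuits [21], we sort its vertices topologically and cut them into blocks. All blocks have $c$ vertices, except possibly the last. We claim that $t(v)\le c(c+1)^{i-1}$ for every $v$ in block $i$. This is clear for leaves. Otherwise, form the macro step of the hyperedges that lead to vertices of block $i$, up to and including $v$. Its premises are at most $c-1$ leaves from block $i$, together with vertices from earlier blocks. By induction,

$$t(v)\le c+\sum_{j=1}^{i-1}c\cdot c(c+1)^{j-1}=c(c+1)^{i-1}.$$

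There are $\lceil\mathsf{opt}/c\rceil$ blocks, which gives the bound. ∎

For $\rho\ge2$ and $c=\lceil4\rho\log\rho\rceil$, we have $c+1\le\rho^4\le2^{c/\rho}$. This yields the following.

**Corollary 5.** *For every polynomial-time deriver and $\rho\ge2$, a proof of size $\rho^{O(1)}2^{\mathsf{opt}/\rho}$ can be found in time $N^{O(\rho\log\rho)}$. In particular, for fixed $\varepsilon>0$, polynomial time suffices for size $O(2^{\varepsilon\cdot\mathsf{opt}})$, and for size $O(N^\varepsilon)$ if $\mathsf{opt}=O(\log N)$.*

### 4.2 From Constraints to Proofs

It is convenient to describe our theories by propositional rules.

**Definition 6 (Program).** A *program* $\Pi$ consists of rules $a\leftarrow b_1,\dots,b_r$ with $r\ge1$, a set of *input* atoms that occur in no rule head, and a *goal* atom that is not an input. Such a rule has *length* $r+1$. The size $|\Pi|$ is the number of inputs plus the total length of the rules.

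An *$(m,K)$-witness* is a derivation of the goal from at most $m$ inputs, using rules of total length at most $K$. The program is *$L$-resistant* if the goal is not derivable from any set of at most $L$ inputs.

**Lemma 7.** *From $\Pi$ and $L\ge1$, one can compute an $\mathcal{EL}$ entailment $\mathcal T\models\eta$ with $L\le N\le8(|\Pi|+L)$, in time polynomial in $|\Pi|+L$. If $\Pi$ has an $(m,K)$-witness, then $\mathsf{opt}\le m+3K$. If $\Pi$ is $L$-resistant, then $\mathsf{just}>L$.*

A *constraint system* $\Gamma$ has a set $X$ of $m$ variables, an alphabet $\Sigma$, and constraints $(Y_j,R_j)$ with *scopes* $Y_j\subseteq X$ and relations $R_j\subseteq\Sigma^{Y_j}$. Its *arity* is $a=\max_j|Y_j|$, and its *weight* is $w=m+\sum_j|Y_j|$. A *point* is a pair $u\in X\times\Sigma$, and $\mathrm{var}(u)$ is its variable. We identify tuples and assignments with their sets of points.

**Definition 8 (Shrinking).** For a set $U$ of points, $\mathrm{ac}(U)$ consists of all $u\in U$ such that, for every $j$ with $\mathrm{var}(u)\in Y_j$, some $\tau\in R_j$ satisfies $u\in\tau\subseteq U$. The system is *$(\delta,L)$-shrinking* if $(1+\delta)\,|\mathrm{ac}(U)|\le|U|$ whenever $|U|\le L$.

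The operator $\mathrm{ac}$ is one round of arc consistency. Iterating it produces the exponential gap.

**Lemma 9.** *Let $0<\delta\le1$, $L\ge2$, and $T=\lceil\delta^{-1}\log L\rceil+1$. From $\Gamma$, one can compute a program of size $O(awT|\Sigma|^a)$, in time polynomial in this bound. It has an $(m,O(awT))$-witness if $\Gamma$ is satisfiable, and is $L$-resistant if $\Gamma$ is $(\delta,L)$-shrinking.*

*Proof.* The inputs are the atoms $[u,0]$ for all points $u$. For all $u$ and $1\le i\le T$, we use the rules

$$\begin{aligned}
[u,j,i]&\leftarrow\big([v,i-1]\big)_{v\in\tau}&&\text{for all $j$ and $\tau\in R_j$ with }u\in\tau,\\
[u,i]&\leftarrow[u,i-1],\ \big([u,j,i]\big)_{j:\,\mathrm{var}(u)\in Y_j},\\
\mathit{goal}&\leftarrow[u,T].
\end{aligned}$$

By induction, $[u,i]$ is derivable from the inputs for $U$ iff $u\in\mathrm{ac}^i(U)$.

A solution $U$ has $m$ points and satisfies $\mathrm{ac}(U)=U$. The derivation from it needs only one tuple per constraint, and hence rules of total length $O(aw)$ per round. If $\Gamma$ is $(\delta,L)$-shrinking and $|U|\le L$, then $|\mathrm{ac}^T(U)|\le L(1+\delta)^{-T}<1$, since $(1+\delta)^{1/\delta}\ge2$. ∎

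An unsatisfiable system need not be shrinking, because a point can use different partners for different constraints. The next construction prevents most points of a small set from having many partners.

**Definition 10 (Salting).** A *frame* for $\Gamma$ is a $\Delta$-regular graph $H$ on $X$, with $\Delta\ge1$, each of whose edges is contained in a scope. Let $1/\delta\ge1$ and $L\ge2$ be integers. Let $q$ be the least power of two with $q\ge L$ and $q^\Delta\ge20m|\Sigma|$, and put

$$h=3/\delta+1,\qquad\sigma=q^{(h+1)\Delta},\qquad p=q^{-2h}.$$

The *salted system* $\Gamma'$ has the variables and scopes of $\Gamma$, and the alphabet $\Sigma'=\Sigma\times[\sigma]$. We draw a graph $G$ on its points: two points whose variables are adjacent in $H$ are joined with probability $p$, independently for all such pairs. A tuple belongs to $R'_j$ if

- its $\Sigma$-components form a tuple of $R_j$, and
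- any two of its points whose variables are adjacent in $H$ are adjacent in $G$.

Since $q^\Delta\le20(2L)^\Delta m|\Sigma|$, we have

$$|\Sigma'|\le(L^\Delta m|\Sigma|)^{O(1/\delta)}.\tag{1}$$

Let $U$ be a set of points of $\Gamma'$ and $W=\mathrm{ac}(U)$. Neighbors and degrees always refer to the induced graph $G[U]$. Because every edge of $H$ lies in a scope, the following holds:

$$\text{every }u\in W\text{ has a neighbor at each variable adjacent to }\mathrm{var}(u)\text{ in }H.\tag{2}$$

We call $U$ a *near-cover* if it has few other points and edges, namely if

$$|U|<(1+\delta)|W|\qquad\text{and}\qquad\sum_{u\in U}\deg(u)<(1+3\delta)\Delta|W|.\tag{3}$$

**Lemma 11.** *(a) If $\Gamma$ is satisfiable, then so is $\Gamma'$ with probability at least $0.95$. (b) With probability at least $0.94$, $\Gamma'$ is $(\delta,L)$-shrinking or has a near-cover.*

*Proof.* We use the classical moment calculations for small subgraphs of random graphs [12].

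(a) Fix a solution of $\Gamma$. Let $Z$ count the vectors in $[\sigma]^X$ that extend it to a solution of $\Gamma'$, so that $\mathbb E[Z]=\sigma^mp^{\Delta m/2}$. At most $\sigma^{2m-|J|}$ ordered pairs of vectors agree exactly on $J\subseteq X$. The two copies of $H$ required by such a pair share at most $\Delta|J|/2$ edges. As $\sigma p^{\Delta/2}=q^\Delta$, we get

$$\frac{\mathbb E[Z^2]}{\mathbb E[Z]^2}\le\sum_{J\subseteq X}q^{-\Delta|J|}=(1+q^{-\Delta})^m\le e^{1/20}.$$

By Cauchy–Schwarz, $\Pr[Z>0]\ge e^{-1/20}>0.95$.

(b) There are $m|\Sigma|\sigma\le q^{(h+2)\Delta}/20$ points. For $1\le s\le L$, we have $s^2p\le q^{-2(h-1)}$. Moreover, $(h-1)(1+\delta)=h+2$. The probability that some $s$ points span at least $(1+\delta)\Delta s/2$ edges is therefore at most

$$\big(q^{(h+2)\Delta}/20\big)^s\,(s^2p)^{\lceil(1+\delta)\Delta s/2\rceil}\le20^{-s}.$$

These probabilities sum to less than $0.06$. Suppose that none of these events occurs and that $\Gamma'$ is not $(\delta,L)$-shrinking. Then some $U$ with $|U|\le L$ satisfies $|U|<(1+\delta)|W|$. Its degree sum is less than $(1+\delta)^2\Delta|W|\le(1+3\delta)\Delta|W|$, so $U$ is a near-cover. ∎

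Salting changes neither the arity nor the weight. Thus $L$ affects the length of the witness in Lemma 9 only through the number of rounds. It remains to find hard systems in which a near-cover can be decoded.

### 4.3 Subexponential Size

We encode a clique by all its subset sums, as in the Hadamard code.

**Lemma 12.** *Given a graph $F$ with $n$ vertices and $k,L\ge2$, put $m=2^k$. A randomized algorithm computes a program in time $(L^mn)^{O(1)}$ such that, with probability at least $0.94$, the program has an $(m,m^{O(1)}\log L)$-witness if $F$ has a $k$-clique, and is $L$-resistant otherwise.*

*Proof.* Identify the vertices of $F$ with $\Sigma=\mathbb Z_n$, and let $X$ be the power set of $[k]$. An *$i$-pair* is a pair $\{x,x\cup\{i\}\}$ of variables with $i\notin x$. Its *difference* under an assignment $\tau$ is the vertex $\tau(x\cup\{i\})-\tau(x)$.

For every nonempty $Y\subseteq X$ with $|Y|\le5$, the system $\Gamma$ has a constraint with scope $Y$. It requires that, whenever $Y$ contains an $i$-pair and a $j$-pair with $i\ne j$, their differences are adjacent in $F$. We salt $\Gamma$ with $\delta=1/6$ and the complete graph as frame, so $\Delta=m-1$. We then apply Lemma 9 to $\Gamma'$. The bounds follow from (1), $a\le5$, and $w=O(m^5)$.

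A clique $v_1,\dots,v_k$ yields the solution $x\mapsto\sum_{i\in x}v_i$ of $\Gamma$. By Lemma 11, it remains to show that a near-cover $U$ yields a clique.

By (3), some $u\in W$ has degree less than $3\Delta/2$. By (2), it has a neighbor at each of the $\Delta$ other variables. Hence fewer than $\Delta/2<m/2$ variables carry two or more neighbors of $u$. Call all other variables *good*. For good $x$, let $P(x)$ be the unique neighbor of $u$ at $x$, or $u$ itself if $x=\mathrm{var}(u)$.

For each $i$, the $m/2$ different $i$-pairs are disjoint, so one of them consists of good variables. Fix such a pair, and let $v_i$ be its difference under the $\Sigma$-components of $P$.

For $i\ne j$, let $Y$ consist of $\mathrm{var}(u)$ and the pairs fixed for $i$ and $j$. Since $u\in W$, the salted constraint on $Y$ has a tuple $\tau$ with $u\in\tau\subseteq U$. All other points of $\tau$ are neighbors of $u$, and thus $\tau=\{P(x)\mid x\in Y\}$. Hence $v_i$ and $v_j$ are adjacent, and $v_1,\dots,v_k$ form a clique. ∎

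**Theorem 13.** *Assume (W), and let $f$ and $\varphi$ be computable with $\varphi(K)=2^{o(K)}$. No randomized algorithm, given an $\mathcal{EL}$ entailment and $K$, distinguishes $\mathsf{opt}\le K$ from $\mathsf{just}>\varphi(K)$ in time $f(K)N^{O(1)}$.*

*Proof.* Apply Lemmas 12 and 7 with $L=2^\lambda$. There is a computable $g\colon\mathbb N\to\mathbb N$ such that, with probability at least $0.94$, we get $\mathsf{opt}\le g(k)\lambda$ if $F$ has a $k$-clique, and $\mathsf{just}>2^\lambda$ otherwise.

Since $\varphi(K)=2^{o(K)}$, we can find by search some $\lambda\ge1$ with $\varphi(g(k)\lambda)\le2^\lambda$. Put $K=g(k)\lambda$. Both $K$ and $L$ are computable from $k$ alone. The assumed algorithm would thus decide Clique in time $f'(k)n^{O(1)}$ for a computable $f'$. ∎

### 4.4 The Logarithmic Threshold

The resistance obtained so far is only a small power of the program size. To make it almost linear, we reduce the number of inputs with a disperser, as in [22], and then compose the program with itself, as in [1]. The length of the witness must stay linear in $\log L$. This works because the number of copies it visits depends only on its number of inputs.

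**Lemma 14.** *Let $q\ge2$ be a power of two, $r\ge2$ an integer, and $L=q^r$. Let $|\Pi|\le M$, and let $D\ge1$ be an integer with $q^D\ge100DM$. In time polynomial in $L^D$, a randomized algorithm computes a program $\Pi^*$ of size at most $3DML^D$ with the following properties.*

*(a) If $\Pi$ has an $(m,K)$-witness, then $\Pi^*$ has an $\big((mD)^D,\ D(mD)^D(K+2mD)\big)$-witness.*

*(b) If $\Pi$ is $L$-resistant, then $\Pi^*$ is $q^{(r-1)D}$-resistant with probability at least $0.98$.*

**Theorem 15.** *Assume (W). Let $\varepsilon>0$, and let $\omega$ be computable, nondecreasing, and unbounded. No randomized polynomial-time algorithm distinguishes $\mathcal{EL}$ entailments with $\mathsf{opt}\le\omega(N)\log N$ from those with $\mathsf{just}>N^{1-\varepsilon}$.*

*Proof.* Fix an integer $r\ge\max\{2,2/\varepsilon\}$. Let $F$ and $k$ be an instance of Clique, and $m=2^k$. By adding isolated vertices, we can ensure that $n=q^{rm}$ for a power of two $q\ge2$, and that $n$ exceeds any given computable function of $k$. This multiplies $n$ by at most a computable function of $k$.

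Apply Lemma 12 with $L=q^r$. Since $L^m=n$, the program has size at most $M=n^b$, where $b$ is an absolute integer constant. Put $D=(b+1)rm$, which does not depend on $n$. If $n\ge100D$, then $q^D=nM\ge100DM$. We can therefore apply Lemma 14, followed by Lemma 7 with the bound $q^{(r-1)D}$. The resulting entailment satisfies

$$n\le q^{(r-1)D}\le N\le32DML^D\le q^{(r+1)D}=n^{(b+1)(r+1)},$$

and is computed in time polynomial in $n$.

With probability at least $0.92$, the following holds. If $F$ has no $k$-clique, then

$$\mathsf{just}>q^{(r-1)D}\ge N^{(r-1)/(r+1)}\ge N^{1-\varepsilon}.$$

If $F$ has a $k$-clique, then $\mathsf{opt}\le g(k)\log L\le g(k)\log N$ for a computable $g$, because $m$ and $D$ depend only on $k$. We pad $F$ so that also $\omega(n)\ge g(k)$, which gives $\mathsf{opt}\le\omega(N)\log N$. A polynomial-time algorithm distinguishing the two cases would contradict (W). ∎

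### 4.5 Running Time

The encoding in Lemma 12 has exponentially many variables, which is too wasteful to match the running time in Corollary 5. We start instead from a theorem of Bafna, Karthik, and Minzer. It is proved by a reduction, and hence applies to randomized algorithms under (E).

**Proposition 16 ([6]).** *Assume (E). There is a constant $C_0$ such that no randomized algorithm solves the following problem in time $n^{k/\log^{C_0}k}$ for all sufficiently large $k$. Given a system with $k$ variables, $O(k)$ binary constraints, and alphabet size $n\ge2$, decide whether it is satisfiable or every assignment violates at least half of the constraints.*

We now take a hypercube as the frame. Constraints on its squares suffice to extract an almost consistent assignment from a near-cover, so the weight is almost linear in the number of variables.

**Lemma 17.** *Fix $\kappa\in\mathbb N$ and $\gamma>0$. Let $\Gamma_0$ be a system with binary constraints, alphabet size $n$, and $m=2^d\ge4$ variables, each occurring in at most $\kappa$ constraints. For $L\ge2$, a randomized algorithm computes a program in time $(L^dn)^{O(d^6)}$ such that the following holds with probability at least $0.94$. If $\Gamma_0$ is satisfiable, the program has an $(m,O(md^8\log L))$-witness. If every assignment violates at least $\gamma m$ constraints, the program is $L$-resistant.*

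**Theorem 18.** *Assume (E). There is a constant $C$ such that the following holds for every fixed $b\ge1$. No randomized algorithm, given an $\mathcal{EL}$ entailment and numbers $K$ and $\rho$, distinguishes $\mathsf{opt}\le K$ from $\mathsf{just}>\rho^b2^{K/\rho}$ in time $N^{\rho/\log^C\rho}$ for all sufficiently large $\rho$.*

*Proof.* Take an instance from Proposition 16. By repeating all constraints equally often, we may assume that there are $\Theta(k)$ of them. We apply the standard polynomial-time degree reduction [9, 20]. It yields $\Theta(k)$ variables and constraints over the same alphabet, with a constant number of occurrences per variable. It preserves satisfiability, and loses only a constant factor in the least fraction of violated constraints. After adding unused variables, Lemma 17 applies with $m=2^d=\Theta(k)$ and absolute constants $\kappa$ and $\gamma$.

Together with Lemma 7, we obtain, with probability at least $0.94$, an entailment with $\mathsf{opt}\le K:=c_1md^8\log L$ for positive instances and $\mathsf{just}>L$ for negative ones. Here $c_1$ is an absolute integer constant. Put $\rho=2c_1md^8$, and let $L$ be the least power of two with $L\ge\rho^{2b}$. Then $\rho^b2^{K/\rho}=\rho^b\sqrt L\le L$, so an algorithm as in the statement decides the instance.

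Since $\log L=O(d)$ and $n\ge2$, both $N$ and the time of the reduction are at most $n^{O(d^8)}$. Since $\log\rho\ge d$, the algorithm takes time $n^{O(md^{16-C})}$. For $C=C_0+17$ and large $k$, the total time is below $n^{k/\log^{C_0}k}$, contradicting Proposition 16. ∎

## 5 Conclusion

Tree size can mislead the search for a small proof, but under (W) an exponential loss is unavoidable for every polynomial-time method. Macro steps bring the base of the exponential arbitrarily close to $1$, and under (E) their cost in running time is close to optimal. In the worst case, knowing that a short proof exists helps a polynomial-time algorithm by a fixed power of $N$ only if that proof has logarithmic size. As our theories contain no roles, these conclusions also hold for propositional Horn logic.

We leave open whether the reductions can be derandomized, which would replace (W) by $\mathrm{FPT}\ne\mathrm W[1]$, and whether the polylogarithmic gap between Corollary 5 and Theorem 18 can be closed. It would also be useful to identify the properties of real ontologies that explain the good behavior of tree size observed in [3].

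## A Appendix: Additional Proofs

### A.1 Proof of Lemma 7

Regard the atoms as concept names. Let $B$ be the goal, $A$ a fresh name, and $\eta$ the GCI $A\sqsubseteq B$. The theory $\mathcal T$ contains:

- $A\sqsubseteq u$ for every input $u$;
- $b_1\sqsubseteq a$ for every rule $a\leftarrow b_1$;
- $e_{i-1}\sqcap b_i\sqsubseteq e_i$ for $2\le i\le r$ and every rule $a\leftarrow b_1,\dots,b_r$ with $r\ge2$, where $e_1=b_1$, $e_r=a$, and the other $e_i$ are fresh;
- a chain $A\sqsubseteq C_1,\ C_1\sqsubseteq C_2,\ \dots,\ C_L\sqsubseteq B$ with fresh names $C_i$.

As in [4], the chain ensures that $\mathcal T\models\eta$. We have $L\le N\le5|\Pi|+3L+6\le8(|\Pi|+L)$.

Given a witness, ELK derives $A\sqsubseteq a$ for each of its atoms $a$ in turn. An input costs one vertex. Every other GCI that is used costs at most three: the GCI itself, a conjunction, and the conclusion. Hence $\mathsf{opt}\le m+3K$.

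Now let $\Pi$ be $L$-resistant, and let $\mathcal J\subseteq\mathcal T$ have at most $L$ elements. Then $\mathcal J$ misses a link of the chain, and the set $U$ of inputs $u$ with $A\sqsubseteq u\in\mathcal J$ has at most $L$ elements. Consider an interpretation with a single element. Let it belong to $A$, to the $C_i$ before the missing link, to the atoms derivable from $U$, and to each fresh $e_i$ whose $b_1,\dots,b_i$ are all derivable. This is a model of $\mathcal J$ in which the element does not belong to $B$. Hence $\mathsf{just}>L$. ∎

### A.2 Proof of Lemma 14

We first build a program $\Pi_1$ with new inputs $z_1,\dots,z_L$. It contains the rules of $\Pi$ and, for every old input $u$, one rule with head $u$. Its body consists of $D$ new inputs chosen uniformly and independently, with repetitions removed. The rules of $\Pi_1$ have total length at most $(D+1)M\le2DM$. An $(m,K)$-witness of $\Pi$ gives an $(mD,K+2mD)$-witness of $\Pi_1$.

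A fixed set of at most $L/q$ new inputs derives each old input with probability at most $q^{-D}$, independently of the others. The probability that some such set derives at least $L$ old inputs is thus at most

$$2^LM^Lq^{-DL}\le50^{-L}\le0.02.$$

If this does not happen and $\Pi$ is $L$-resistant, then $\Pi_1$ is $(L/q)$-resistant.

Let $\Pi_{j+1}$ consist of one copy of $\Pi_1$ and $L$ disjoint copies of $\Pi_j$, where the goal of the $i$-th copy is identified with $z_i$. Its inputs are those of the copies of $\Pi_j$. Put $\Pi^*=\Pi_D$. This program has $L^D$ inputs and at most $L^D$ copies of $\Pi_1$, so its size is at most $3DML^D$.

For (a), use the witness of $\Pi_1$ recursively. This visits at most $(mD)^j$ copies at depth $j$, for $0\le j<D$, and at most $(mD)^D$ inputs. For (b), deriving the goal of $\Pi_{j+1}$ requires the goals of more than $L/q$ disjoint copies of $\Pi_j$. By induction, deriving the goal of $\Pi^*$ requires more than $(L/q)^D=q^{(r-1)D}$ inputs. ∎

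### A.3 Proof of Lemma 17

**The construction.** Identify the variables with the vertices of the hypercube $H$ on $\{0,1\}^d$. By Beneš's theorem [7], every permutation of $\{0,1\}^d$ is a product of $2d-1$ permutations that move each vertex along at most one edge. These can be computed in time polynomial in $m$.

Partition the constraints of $\Gamma_0$ greedily into at most $2\kappa$ matchings. For each matching, apply the theorem to the permutation that swaps the matched variables. This connects the two variables of every constraint by a walk with at most $2d$ vertices. Every vertex lies on at most $4\kappa d$ of these walks.

The system $\Gamma$ has two kinds of constraints:

- For each constraint of $\Gamma_0$, there is one whose scope is the vertex set of its walk. It imposes the original relation on the two ends, and nothing else.
- For each square (two-dimensional face) of $H$, there is one on its four vertices that allows all tuples.

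Then $\Gamma$ has the same solutions as $\Gamma_0$, arity at most $2d$, and weight $O(md^2)$. Salt it with the frame $H$ and $1/\delta=\lceil100\kappa d^5/\gamma\rceil$, and apply Lemma 9. With (1) and $T=O(d^5\log L)$, we get the stated bounds. By Lemma 11, it remains to turn a near-cover $U$ into an assignment that violates fewer than $\gamma m$ constraints. We do so by following canonical paths from a random base point, in the spirit of stability results for coverings [10].

**Clean points.** Call $u\in U$ *plain* if $u\in W$ and $\deg(u)=d$. By (2), a plain point has exactly one neighbor in each of the $d$ directions. Let $Z$ be the set of all other points of $U$. Every point of $W$ has degree at least $d$, so (3) gives $|Z\cap W|\le3\delta d|W|$. Consequently, $|Z|\le(1+3d)\delta|W|$ and

$$\sum_{z\in Z}\deg(z)\le3\delta d|W|+d\,|Z\cap W|\le3d(d+1)\delta|W|.$$

Call a point *clean* if all points within distance $2$ of it are plain. The displayed sum bounds the number of points at distance exactly $1$ from $Z$. These are plain, so there are at most $d-1$ times as many points at distance exactly $2$. The number of points that are not clean is therefore at most

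$$\big(1+3d+3d^2(d+1)\big)\delta|U|\le10d^3\delta|U|.\tag{4}$$

**Moving along directions.** The edges in direction $i$ between plain points form a matching. Let $\pi_i$ be the involution of $U$ that swaps the ends of these edges and fixes all other points. If $v$ is clean, then $\pi_iv$ is its unique neighbor in direction $i$.

A clean point $v$ belongs to $W$. For $i\neq j$, the salted constraint for the square in directions $i,j$ through $\mathrm{var}(v)$ therefore provides a 4-cycle of $G[U]$ through $v$ over this square. All four of its points are plain, and hence

$$\pi_i\pi_jv=\pi_j\pi_iv\qquad\text{for every clean }v.\tag{5}$$

**The assignment.** For $u\in U$ and $z\in\{0,1\}^d$, put $u_{z,0}=u$ and $u_{z,j}=\pi_j^{z_j}u_{z,j-1}$ for $j\in[d]$. Call $z$ *good* for $u$ if $u_{z,0},\dots,u_{z,d}$ are all clean. If $u$ is uniformly distributed on $U$, then so is each $u_{z,j}$, because the $\pi_i$ are permutations. By (4), a fixed $z$ fails to be good with probability at most $(d+1)\cdot10d^3\delta\le20d^4\delta$. We can thus fix $u$ such that at most $20d^4\delta m$ vectors are not good.

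For $x=\mathrm{var}(u)\oplus z$, put $P(x)=u_{z,d}=\pi_d^{z_d}\cdots\pi_1^{z_1}u$, and call $x$ good if $z$ is good. Let $\alpha(x)$ be the $\Sigma$-component of $P(x)$.

If $x$ is good, then $P(x)$ is a clean point with variable $x$. Moreover, in the product $\pi_iP(x)$ we can move $\pi_i$ past $\pi_d^{z_d},\dots,\pi_{i+1}^{z_{i+1}}$, by applying (5) at $u_{z,d-1},\dots,u_{z,i}$. Since $\pi_i$ is an involution, this gives $\pi_iP(x)=P(x\oplus e_i)$, where $e_i$ is the $i$-th unit vector. Thus the unique neighbor of $P(x)$ in direction $i$ is $P(x\oplus e_i)$.

Consider a constraint of $\Gamma_0$ whose walk $x_1,\dots,x_l$ has only good vertices. Since $P(x_1)\in W$, the corresponding salted constraint has a tuple $\tau$ with $P(x_1)\in\tau\subseteq U$. The points of $\tau$ at adjacent variables are neighbors. By induction along the walk, the point of $\tau$ at $x_j$ is therefore $P(x_j)$. Hence $\alpha$ satisfies this constraint.

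It follows that $\alpha$ violates at most $4\kappa d\cdot20d^4\delta m<\gamma m$ constraints. ∎
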